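\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a tail bound for i.i.d.\ sums]
{A short proof of the \L uczak--Mieczkowska--\v Sileikis tail bound
for three summands and for small means}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How likely can it be that $k$ nonnegative i.i.d.\ random variables with mean
at most $x\le 1/k$ add up to at least one? \L uczak, Mieczkowska and
\v Sileikis showed that for $k=3$, and for $k\ge5$ and $x<1/(2k-1)$, the answer
is $\max\{1-(1-x)^k,(kx)^k\}$. They deduced this from known cases of the
Erd\H{o}s matching conjecture. We give a short direct proof. For $k\ge2$ and
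$x\le 1/(2k-1)$ it consists of two first moment estimates. For $k=3$ it uses
linear programming duality and a count in a $3\times3$ matrix.
\end{abstract}

\maketitle

\section{Introduction}

For an integer $k\ge2$ and a real $x\ge0$, this note studies
\[
  m_k(x)=\sup\bP(X_1+\dots+X_k\ge1),
\]
where $X_1,\dots,X_k$ range over nonnegative, independent and identically
distributed (\emph{i.i.d.}) random variables with mean at most $x$.

Constant variables show that $m_k(x)=1$ once $x\ge1/k$. For $x\le 1/k$ there
are two natural candidates for the best distribution. Writing $\delta_a$ for
the unit mass at $a$, they are $(1-x)\delta_0+x\delta_1$ and
$(1-kx)\delta_0+kx\delta_{1/k}$, and they give
\begin{equation}\label{eq:lower}
  m_k(x)\ge M_k(x):=\max\{1-(1-x)^k,\,(kx)^k\}.
\end{equation}
Hoeffding and Shrikhande~\cite{HS} proved that this is an equality for $k=2$.
\L uczak, Mieczkowska and \v Sileikis proposed that it always is.

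\begin{conjecture}[\cite{LMS}]\label{conj}
If $k\ge2$ and $0\le x\le1/k$, then $m_k(x)=M_k(x)$.
\end{conjecture}

Their main theorem settles the case $k=3$ and the case $k\ge5$, $x<1/(2k-1)$.
Its proof transfers the problem to hypergraphs, where it is solved by theorems
of Frankl~\cite{Fgen,Fthree} and of \L uczak and Mieczkowska~\cite{LM}. By the
same route Frankl and Kupavskii~\cite{FK} reached $x\le3/(5k-2)$.

For small $x$ the bound $1-(1-x)^k$ is now known to hold even if the summands
have different distributions. Strack and Westermann~\cite{SW} obtained it for
$x\le1/(2k+1)$ by dynamic programming. Fu, Han, Wang, Yan, Zhang and
Zhou~\cite{Fu} obtained it for $x\le1/(k+1)$ from the solution of a conjecture
of Gaffke and an inequality of Gr\"unbaum type. Ling~\cite{Ling} proved the
general conjecture of Samuels~\cite{S66}, by a reduction to weighted Bernoulli
sums followed by an induction and an optimization; see also Han and
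Nie~\cite{HN}. Results of this kind cannot give the whole case $k=3$. Indeed,
two constants $0.3$ and a variable with values $0$ and $0.4$ and mean $0.3$ add
up to one with probability $0.75$, while $M_3(0.3)=0.729$.

Finally, Chi, Sun and Wang~\cite{CSW} proved Conjecture~\ref{conj} in full.
They decompose a maximizing distribution by means of Kellerer's duality
theorem and compare two bounds on its tail by interpolation. For $k\ge6$ they
also need a variational analysis and the Berry--Esseen inequality.

Our aim is a short and elementary proof of the theorem of~\cite{LMS}. We prove
it in the following form, whose first part also allows small $k$ and the
endpoint $x=1/(2k-1)$.

\begin{theorem}\label{thm}\leavevmode
\begin{enumerate}
\item[(i)] If $k\ge2$ and $0\le x\le1/(2k-1)$, then
\[
  m_k(x)=M_k(x)=1-(1-x)^k.
\]
\item[(ii)] If $0\le x\le1/3$, then $m_3(x)=M_3(x)$. If $x\ge1/3$, then
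$m_3(x)=1$.
\end{enumerate}
\end{theorem}

Part (i) is proved from scratch. The only result quoted in the proof of
part~(ii) is the duality theorem for finite linear programs. We state it in
the next section, where we also say which ideas come from earlier work.

\section{Fractional matchings and covers}\label{sec2}

Let $A$ be a finite set whose elements $a$ have weights $p_a>0$, and let
$E\subseteq A^3$ be a nonempty set of triples $e=(e_1,e_2,e_3)$.
A \emph{fractional cover} is a function $w:A\to[0,\infty)$ such that
\[
  w(e):=w(e_1)+w(e_2)+w(e_3)\ge1\qquad\text{for all }e\in E.
\]
Its \emph{size} is $\sum_a p_aw(a)$. A \emph{fractional matching} is a
function $\lambda:E\to[0,\infty)$ such that
\[
  q_a:=\sum_{e\in E}\lambda(e)\,|\{j:e_j=a\}|\le p_a
  \qquad\text{for all }a\in A.
\]
Its \emph{size} is $\sum_e\lambda(e)$. The duality theorem
(see~\cite[Chapter~7]{Sch}) says that a smallest fractional cover $w$ and a
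largest fractional matching $\lambda$ exist and have the same size $y$.
For such a pair,
\[
  y=\sum_e\lambda(e)\le\sum_e\lambda(e)w(e)=\sum_aq_aw(a)\le\sum_ap_aw(a)=y,
\]
which gives the usual complementary slackness conditions
\begin{equation}\label{eq:slack}
  w(e)=1\ \text{ if }\lambda(e)>0,\qquad\quad q_a=p_a\ \text{ if }w(a)>0.
\end{equation}

Alon, Frankl, Huang, R\"odl, Ruci\'nski and Sudakov~\cite{AFHRRS} used duality
to link tail probabilities with the problem of Erd\H{o}s~\cite{E} on the
number of edges in a hypergraph with matching number $s$. We need no theorem
on that problem, but we borrow two ideas from its study.

The first is due to Frankl~\cite{Fgen}. He charges the edges that avoid the
first $s+1$ vertices of a shifted hypergraph to the non-edges that contain
exactly one of them. Lemma~\ref{lm:small} follows this plan, with a one-line
estimate in place of each of his two tools, a shadow inequality and a theorem
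on nested families. The second idea is to make a weighted count on three edges
of a largest matching at a time, as Frankl~\cite{Fthree} and Frankl, R\"odl
and Ruci\'nski~\cite{FRR} do. We apply it to a fractional matching.
By~\eqref{eq:slack} each of the three edges then carries numbers with sum
exactly one, and this is what makes the count in Lemma~\ref{lm:count} short.

The reduction in Lemma~\ref{lm:reduce} is a finite counterpart of a step of
Chi, Sun and Wang~\cite[Proposition~2.10]{CSW}, who write a maximizing
distribution as a mixture of $\delta_0$ and a distribution with mean $1/k$.
They also expand the tail according to the number of summands drawn from the
second component, as we do in~\eqref{eq:expand}.

\section{Proof of Theorem~\ref{thm}}

In view of~\eqref{eq:lower}, only upper bounds are needed. The first lemma
deals with small means. The other two, which do not depend on it, deal with
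three summands.

\begin{lemma}\label{lm:small}
If $k\ge2$ and $0\le x\le1/(2k-1)$, then $m_k(x)\le1-(1-x)^k$.
\end{lemma}

\begin{proof}
The case $x=0$ is trivial, so let $x>0$. We may write $X_i=f(\xi_i)$, where
$f:(0,1)\to[0,\infty)$ is nonincreasing and the $\xi_i$ are independent and
uniform on $(0,1)$. Put $c=f(x)$. Let $U,V_1,\dots,V_k$ be independent, with
$U$ distributed as $X_1$ given $\xi_1<x$, and each $V_i$ as $X_1$ given
$\xi_1\ge x$. Thus $0\le V_i\le c\le U$. Put $v=\bE V_1$ and
$T=V_1+\dots+V_{k-1}$.

Keeping only the outcomes in which at most one $\xi_i$ is below $x$, we get
\begin{multline*}
  \bP(X_1+\dots+X_k<1)\\
  \ge(1-x)^k\,\bP(T+V_k<1)+kx(1-x)^{k-1}\,\bP(T+U<1).
\end{multline*}
The right-hand side is at least $(1-x)^k$ provided that
\begin{equation}\label{eq:goal}
  (1-x)\,\bP(T+V_k\ge1)\le kx\,\bP(T+U<1).
\end{equation}
This is clear if $v=0$, so suppose that $v>0$. The assumption $\bE X_1\le x$
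says that $x\,\bE U+(1-x)v\le x$, whence
\begin{equation}\label{eq:mean}
  (1-x)v\le x\,\bE(1-U)\le x.
\end{equation}
In particular $c\le\bE U<1$. Since $(1-x)/x\ge2(k-1)$, it also follows that
$\bE(1-U)\ge2(k-1)v=2\,\bE T$. Using Markov's inequality, this last bound, and
the fact that $1-U-T\le1-c$, we find
\begin{equation}\label{eq:first}
  \bP(T\ge1-c)\le\frac{\bE T}{1-c}\le\frac{\bE(1-U-T)}{1-c}\le\bP(T+U<1).
\end{equation}
Next, let $B$ be the event $T+V_k\ge1$. It is symmetric in $V_1,\dots,V_k$,
and it implies the event $T\ge1-c$, which is independent of $V_k$. Hence
\begin{equation}\label{eq:second}
  \bP(B)\le\bE\bigl[(T+V_k)\one_B\bigr]=k\,\bE[V_k\one_B]
  \le kv\,\bP(T\ge1-c).
\end{equation}
Multiplying \eqref{eq:second} by $1-x$ and applying \eqref{eq:mean} and
\eqref{eq:first} gives~\eqref{eq:goal}.
\end{proof}

From here on $k=3$. For $0<y\le1/3$, call a distribution \emph{$y$-basic} if
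it has the form
\[
  (1-3y)\delta_0+y(\delta_{a_1}+\delta_{a_2}+\delta_{a_3}),
\]
where $a_1,a_2,a_3$ are nonnegative, not necessarily distinct, and add up to
one.

\begin{lemma}\label{lm:reduce}
Suppose that
\begin{equation}\label{eq:basic}
  \bP(Y_1+Y_2+Y_3\ge1)\le M_3(y)
\end{equation}
whenever $0<y\le1/3$ and $Y_1,Y_2,Y_3$ are independent, with possibly
different $y$-basic distributions. Then $m_3(x)\le M_3(x)$ for $0\le x<1/3$.
\end{lemma}

\begin{proof}
Replacing each $X_i$ by $\min\{\lceil nX_i\rceil/n,1\}$ does not decrease
$\bP(X_1+X_2+X_3\ge1)$ and raises the mean by at most $1/n$. As $M_3$ is
continuous, we may therefore assume that $X_1$ has a finite set $A$ of values,
taken with probabilities $p_a>0$. Let
\[
  E=\{e\in A^3:e_1+e_2+e_3\ge1\}.
\]
If $E$ is empty, there is nothing to prove. Otherwise take $w$, $\lambda$ and
$y>0$ as in Section~\ref{sec2}. The function $a\mapsto a$ is a fractional
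cover of size $\bE X_1$, so $y\le x$.

We claim that the distribution of $w(X_1)$ is
\begin{equation}\label{eq:mixture}
  \sum_{e\in E}\frac{\lambda(e)}{y}
  \Bigl((1-3y)\delta_0
  +y\bigl(\delta_{w(e_1)}+\delta_{w(e_2)}+\delta_{w(e_3)}\bigr)\Bigr).
\end{equation}
Indeed, both are probability measures. The mass they give to a point $t>0$ is
$\sum_{a:\,w(a)=t}p_a$ and $\sum_{a:\,w(a)=t}q_a$, respectively, and these
sums are equal by~\eqref{eq:slack}.

Again by~\eqref{eq:slack}, the measure \eqref{eq:mixture} is a mixture of
$y$-basic distributions. Choose a component of the mixture independently for
each of the three variables, and condition on these choices. Since $w$ is a
fractional cover and $M_3$ is increasing, \eqref{eq:basic} gives
\begin{align*}
  \bP(X_1+X_2+X_3\ge1)&\le\bP\bigl(w(X_1)+w(X_2)+w(X_3)\ge1\bigr)\\
  &\le M_3(y)\le M_3(x).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lm:count}
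Inequality~\eqref{eq:basic} holds for all $0<y\le1/3$ and all independent
$Y_1,Y_2,Y_3$ with $y$-basic distributions.
\end{lemma}

\begin{proof}
Write the numbers $a_1,a_2,a_3$ belonging to $Y_i$ as the $i$th row of a
$3\times3$ matrix. Call a set of cells \emph{heavy} if they lie in different
rows and their entries add up to at least one. Let $n_j$ be the number of
heavy sets of size $j$, and put $z=1-3y$. Then
\begin{equation}\label{eq:expand}
  \bP(Y_1+Y_2+Y_3\ge1)=n_3y^3+n_2y^2z+n_1yz^2.
\end{equation}
As $1-(1-y)^3=(3y+z)^3-(2y+z)^3$, we have to compare this with
\begin{equation}\label{eq:M}
  M_3(y)=\max\{19y^3+15y^2z+3yz^2,\ 27y^3\}.
\end{equation}

We first show that \emph{two rows contain at most five heavy pairs, and at
most four if neither has an entry $1$.} If one of the rows consists of
$1,0,0$, then its $1$ lies in three heavy pairs and each of its zeros in at
most one. If neither row has an entry $1$, then each has at most one zero.
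The three cyclic shifts of one row against the other split the nine pairs into
three groups of three, and the entries in each group add up to two. So a group
has at most two heavy pairs, and it can have two only if its third pair
consists of two zeros. This happens in at most one group, which gives the
bound four.

\smallskip
\emph{Case 1: some entry equals $1$.} We have $n_1\le3$ and $n_2\le15$. The
entry $1$ lies in nine heavy triples, and each of the two zeros in its row
lies in at most five, so $n_3\le19$. Thus \eqref{eq:expand} is at most the
first term in~\eqref{eq:M}.

\smallskip
\emph{Case 2: all entries equal $1/3$.} Then \eqref{eq:expand} equals $27y^3$.

\smallskip
\emph{Case 3: no entry equals $1$, and some row, say the third, is not
constant.} Now $n_1=0$ and $n_2\le12$. Shift the second and the third row
cyclically in all nine ways. The columns of the resulting matrices list each
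of the $27$ triples of cells from different rows exactly once. The entries of
each matrix add up to three, so if all its columns are heavy, then every
column sum is exactly one, and its third row is determined by the first two.
But the three shifts of the third row are distinct vectors. Hence, for each
shift of the second row, at least two shifts of the third row produce a column
that is not heavy. It follows that $n_3\le27-6=21$, and \eqref{eq:expand} is
at most
\[
  21y^3+12y^2z.
\]
If $z\le y/2$, this is at most $27y^3$. If $z\ge y/2$, then
$3y^2z+3yz^2\ge\frac94y^3\ge2y^3$, so it is at most the first term
in~\eqref{eq:M}.
\end{proof}

Lemma~\ref{lm:small} and \eqref{eq:lower} give part~(i) of Theorem~\ref{thm}.
Part~(ii) is trivial for $x\ge1/3$, and for $x<1/3$ it follows from
Lemmas~\ref{lm:reduce} and~\ref{lm:count} together with~\eqref{eq:lower}.

\end{document}
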